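# Short Proofs for Local Search in Optimal Design

Claude

*Autonomous unpublished manuscript*

## Abstract

An instance of optimal design consists of vectors $v_1,\dots,v_n\in\mathbb R^d$ and a budget $k\ge d$. Madan, Singh, Tantipongpipat and Xie (2019) proved that local search is a $(1+\epsilon)$-approximation for D-optimal design when $k\ge d+d/\epsilon$, with or without repetitions. We prove this by summing a single inequality. The argument handles both settings at once, uses no duality, and gives the sharp ratio $k/(k-d+1)$ in both. We also give a short proof of their companion theorem for A-optimal design. With a different choice of parameter, that proof lowers the required budget from order $d/\epsilon^4$ to order $d/\epsilon^2$.

**Keywords:** D-optimal design, A-optimal design, local search, Fedorov exchange.

## 1. Introduction

Suppose that experiment $i$ reveals $\langle v_i,\theta\rangle$ for an unknown $\theta\in\mathbb R^d$, up to independent noise of unit variance. After a collection $S$ of experiments, the least squares estimate of $\theta$ has covariance $X^{-1}$, where $X=\sum_{i\in S}v_iv_i^\top$. Two standard measures of this covariance lead to the following problems. Throughout, the vectors span $\mathbb R^d$.

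**D-DESIGN:** Choose $S$ of size $k$ to maximize $\det(X)^{1/d}$.

**A-DESIGN:** Choose $S$ of size $k$ to minimize $\operatorname{tr}(X^{-1})$.

*With repetitions*, $S$ is a multiset of indices, and sums over $S$ count multiplicity. *Without repetitions*, $S$ is a set.

The exchange method of Fedorov (1972) replaces one member of $S$ at a time until no replacement helps. The main theorem of Madan et al. (2019, Theorem 1) says that this method is nearly optimal for D-DESIGN once $k/d$ is large. Their Theorem 3 says the same for A-DESIGN with repetitions, provided that long vectors are first shortened. We reprove both theorems for the same algorithms. We do not treat their greedy algorithms.

### 1.1. Our Results and Contributions

**Theorem 1** *For every $k\ge d$, local search is a $\frac{k}{k-d+1}$-approximation for D-DESIGN, with or without repetitions. In particular, the ratio is at most $1+\epsilon$ when $k\ge(d-1)(1+1/\epsilon)$, and hence when $k\ge d+d/\epsilon$.*

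As in the original paper, the guarantee holds against the fractional optimum. The ratio is attained in both settings (Section 2.3).

The harder setting is the one without repetitions. Normalize so that $X$ is the identity. Local optimality bounds the length of the longest vector $u$ that can be swapped in, but vectors already in $S$ may be longer than $u$. Earlier proofs need an additional argument for these vectors. We instead bound the single quantity

$$T=\sum_{i\in S}\max\{\|u\|^2,\|v_i\|^2\},$$

which dominates the trace of every competing solution. Taking the maximum costs nothing, because the second-order term in the swap formula is a squared area and so is nonnegative.

**A-DESIGN.** The modified local search of Madan et al. caps all squared lengths at a threshold $\Delta$ and then runs the exchange method.

**Theorem 2** *Let $\phi$ be the optimum of A-DESIGN with repetitions, or any other upper bound on the fractional optimum. The modified local search returns a solution of cost at most $(1+\epsilon)\phi$ in each of the following cases:*

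*(a) $\Delta=d/(\epsilon^2\phi)$, $\;k\ge 2d/\epsilon^4$ and $0<\epsilon\le 1/10$;*

*(b) $\Delta=d/\phi$, $\;k\ge 256\,d/\epsilon^2$ and $0<\epsilon\le1$.*

Part (a) contains Theorem 13 of Madan et al., which is the precise form of their Theorem 3. Their proof takes six lemmas and eleven claims, and it tracks the value of a convex program through every capping step. Ours takes two short lemmas. The new observation is that capping maintains an exact decomposition of the identity matrix.

To our knowledge, part (b) is new, as is the ratio in Theorem 1 for general $k$ without repetitions.

### 1.2. Related Work

**D-DESIGN:** The formula for the determinant after a swap is classical (Fedorov, 1972). The table lists the ratios obtained from it without repetitions.

| Source | Ratio | Steps after the swap formula |
|---|---|---|
| Osinsky (2018, Theorem 1) | $\frac{k+1}{k-d+1}$ | Upper bound on leverage scores outside $S$; lower bound inside $S$; cases on the overlap with the optimum; AM–GM |
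| Madan et al. (2019, Theorem 18) | $\frac{k}{k-d}$ | A leverage bound and a dual solution, both different from those they use with repetitions |
| Lau and Zhou (2022, Theorem 1.1) | $\frac{k}{k-d-1}$, in polynomial time | Rescale a fractional solution; estimate the gain of a random swap |
| Osinsky and Kozyrev (2026, Theorem 2) | $\frac{k+1}{k-d+1}$, and $\frac{k}{k-d+1}$ if $k\le 2d-1$ | As in Osinsky (2018), extended to approximate local optima |
| This paper | $\frac{k}{k-d+1}$ | One summation bounding $T$; AM–GM |

The closest arguments are those of Madan et al. and Osinsky. Summing the swap inequality over $S$ comes from Lemma 9 of Madan et al.; Fampa and Lee (2026, Lemma 8) give a variant. Finishing with AM–GM comes from Osinsky, and Lau and Zhou also avoid duality. With repetitions, our proof reduces to these two known steps. Our contribution is the quantity $T$, which lets the same two steps prove the whole theorem.

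**A-DESIGN:** The capping procedure is due to Madan et al., as is the idea of grouping its steps by length scale. Lemma 7 below is their Lemma 22. We reprove it by the averaging argument used for greedy deletion by de Hoog and Mattheij (2007) and Avron and Boutsidis (2013). The use of Cauchy–Schwarz in place of a dual solution follows Lau and Zhou (2022). Algorithms that solve and round the convex relaxation need a budget of only order $d/\epsilon$ (Nikolov et al., 2019; Lau and Zhou, 2022), and Theorem 2 does not match them.

### 1.3. Organization

Section 2 proves Theorem 1, and Section 3 proves Theorem 2. Besides Cauchy–Schwarz, we use three textbook facts.

- **AM–GM:** $\det(M)^{1/d}\le\operatorname{tr}(M)/d$ for a $d\times d$ matrix $M\succeq0$.
- **Sylvester's identity:** $\det(I+AB)=\det(I+BA)$.
- **Sherman–Morrison, in trace form:** if $W\succ0$ and the denominator is nonzero, then
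$$\operatorname{tr}\big((W\pm zz^\top)^{-1}\big)=\operatorname{tr}(W^{-1})\mp\frac{\|W^{-1}z\|^2}{1\pm z^\top W^{-1}z}.$$

## 2. Local Search for D-DESIGN

### 2.1. Local Search Algorithm

Call $v_j$ *available* if repetitions are allowed or $j\notin S$.

> **Algorithm 1.** Start from any feasible $S$ of size $k$ with $X$ nonsingular. While replacing a member of $S$ by an available vector increases $\det X$, make such a replacement. Return $S$ and $X$.

### 2.2. Relaxation and Analysis

A *fractional solution* is a vector $x\in\mathbb R^n_{\ge0}$ with $\sum_jx_j\le k$. Without repetitions we also require $x_j\le1$ for all $j$. Write $M(x)=\sum_jx_jv_jv_j^\top$. Every integral solution is a fractional one, so the next statement implies Theorem 1.

**Theorem 3** *In either setting, the output $X$ of Algorithm 1 and every fractional solution $x$ satisfy*

$$\det(M(x))^{1/d}\le\frac{k}{k-d+1}\,\det(X)^{1/d}.$$

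Replacing each $v_j$ by $X^{-1/2}v_j$ multiplies all determinants by the same factor, so we may assume

$$X=\sum_{i\in S}v_iv_i^\top=I. \tag{1}$$

Let $u$ be a longest available vector. (If none is available, then $M(x)\preceq X$ and the theorem is trivial.) Set

$$T=\sum_{i\in S}\max\{\|u\|^2,\|v_i\|^2\}.$$

**Lemma 4** $\;T\le\dfrac{kd}{k-d+1}$.

We deduce the theorem first.

**Proof [Theorem 3]** If $v_j$ is longer than $u$, then it is unavailable, so $j\in S$ and $x_j\le1$. With $t_+=\max\{t,0\}$, this gives

$$\operatorname{tr}M(x)=\sum_jx_j\|v_j\|^2\le k\|u\|^2+\sum_{i\in S}\big(\|v_i\|^2-\|u\|^2\big)_+=T.$$

By AM–GM and Lemma 4, $\det(M(x))^{1/d}\le T/d\le k/(k-d+1)$. ∎

**Proof [Lemma 4]** For $i\in S$, let $a_i=\|u\|^2\|v_i\|^2-\langle u,v_i\rangle^2$ be the squared area spanned by $u$ and $v_i$. Local optimality and Sylvester's identity give

$$1\ge\det(I+uu^\top-v_iv_i^\top)=\det\begin{pmatrix}1+\|u\|^2&\langle u,v_i\rangle\\-\langle u,v_i\rangle&1-\|v_i\|^2\end{pmatrix}=1+\|u\|^2-\|v_i\|^2-a_i. \tag{2}$$

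Since also $a_i\ge0$, we obtain

$$\max\{\|u\|^2,\|v_i\|^2\}\le\|v_i\|^2+a_i. \tag{3}$$

By (1), $\sum_{i\in S}\|v_i\|^2=d$ and $\sum_{i\in S}\langle u,v_i\rangle^2=\|u\|^2$. Summing (3) over $S$ and using $k\|u\|^2\le T$ therefore yields

$$T\le d+(d-1)\|u\|^2\le d+\frac{d-1}{k}\,T,$$

which rearranges to the lemma. ∎

This completes the proof of Theorem 1.

### 2.3. Approximate Local Optima and Tight Instances

**Approximate local optima.** Suppose that the search accepts only swaps that multiply $\det X$ by more than $1+\delta$. Then (3) holds with $\delta$ added on the right, and the same proof gives the ratio

$$\frac{k}{k-d+1}\Big(1+\frac{k\delta}{d}\Big)$$

in both settings.

**Tight instances.** Let $d\le k$ be powers of two. Let $S$ consist of $k/d$ copies of each of $\sqrt{d/k}\,e_1,\dots,\sqrt{d/k}\,e_d$, so that $X=I$. For the other input vectors, take the $k$ rows of a Hadamard matrix of order $k$, keep their first $d$ coordinates, and divide by $\sqrt{k-d+1}$.

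Each such vector $u$ has $\|u\|^2=d/(k-d+1)$ and $a_i=(d-1)\|u\|^2/k$, so the determinant in (2) equals $1$. Swapping in another copy of a member of $S$ gives determinant $1-a_i\le1$. Hence $S$ is locally optimal in both settings. Choosing the $k$ Hadamard vectors instead gives the matrix $\frac{k}{k-d+1}I$.

## 3. Local Search for A-DESIGN

Repetitions are allowed throughout this section, and a singular matrix has infinite cost.

### 3.1. Capping Vectors

> **Algorithm 2** (Madan et al., 2019). Let $w$ be a longest current vector. If $\|w\|^2>\Delta$, multiply every vector by $Z=I-\frac{ww^\top}{2\|w\|^2}$ and repeat. Otherwise, return the current vectors as $u_1,\dots,u_n$.

Each $Z$ halves $w$ and fixes $w^\perp$. Thus $u_j=Pv_j$, where the product $P$ of all the steps is invertible and has operator norm at most $1$.

**Lemma 5** *Algorithm 2 terminates, and there are $c_1,\dots,c_n\ge0$ with*

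$$PP^\top+\sum_jc_ju_ju_j^\top=I\qquad\text{and}\qquad\sum_jc_j\le\frac{12d}{\Delta}.$$

**Proof** Call $p=3/\|w\|^2$ the *price* of a step. Checking on $w$ and on $w^\perp$ shows that

$$Z(I+p\,ww^\top)Z^\top=I. \tag{4}$$

Consider a run of consecutive steps that starts from vectors $w_1,\dots,w_n$ and has product $Q$. Let $c_j$ be the total price of the steps in the run that select index $j$. Then

$$Q\Big(I+\sum_jc_jw_jw_j^\top\Big)Q^\top=I. \tag{5}$$

Indeed, (5) holds for the empty run. If the next step selects $w=Qw_j$, then adding $p$ to $c_j$ turns the left side into $I+p\,ww^\top$. Replacing $Q$ by $ZQ$ restores it to $I$, by (4).

No step lengthens a vector, so for any $L>0$ the steps with $L<\|w\|^2\le2L$ are consecutive. Suppose that a run consists of $2d$ such steps. Then $\det Q=2^{-2d}$, so the matrix in parentheses in (5) has determinant $16^d$. Its trace is at most $d+2d\cdot\frac3L\cdot2L=13d$, which contradicts AM–GM.

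So there are fewer than $2d$ such steps, and their total price is at most $6d/L$. The scales $L=\Delta,2\Delta,4\Delta,\dots$ cover all steps, and only finitely many of them occur. Hence the algorithm terminates, with total price at most $12d/\Delta$. Applying (5) to the entire execution proves the lemma. ∎

### 3.2. Local Search Algorithm

> **Algorithm 3** (Madan et al., 2019). Compute $u_1,\dots,u_n$ by Algorithm 2. Start from any multiset $S$ of size $k$ with $Y=\sum_{i\in S}u_iu_i^\top$ nonsingular. While replacing one member of $S$ decreases $\operatorname{tr}(Y^{-1})$, make such a replacement. Return $S$.

The cost of the output in the original instance is $\operatorname{tr}(X^{-1})$, where $X=\sum_{i\in S}v_iv_i^\top$.

**Theorem 6** *Let $x$ be a fractional solution with $\operatorname{tr}(M(x)^{-1})\le\phi$, and set $R=\sqrt{k\phi\Delta}$. If $k>R+13d$, then the output of Algorithm 3 satisfies*

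$$\operatorname{tr}(X^{-1})\le\frac{1+12d/R}{1-(R+13d)/k}\;\phi .$$

Local optimality enters only through the following lemma, which we prove afterwards.

**Lemma 7** *At termination, every $j$ satisfies*

$$(k-d+2)\,\|Y^{-1}u_j\|^2\le\operatorname{tr}(Y^{-1})\,\big(1+u_j^\top Y^{-1}u_j\big).$$

**Proof [Theorem 6]** Dividing all vectors by $\sqrt\Delta$ multiplies all costs by $\Delta$. We may therefore assume $\Delta=1$, so that $R^2=k\phi$.

Let $h=\max_j\|Y^{-1}u_j\|>0$. From $Y=PXP^\top$ we get $X^{-1}=P^\top Y^{-1}P$. Since $\|P\|\le1$ and $\|u_j\|\le1$, every $j$ satisfies

$$\|X^{-1}v_j\|=\|P^\top Y^{-1}u_j\|\le h\qquad\text{and}\qquad u_j^\top Y^{-1}u_j\le h .$$

Write $M=M(x)$. Cauchy–Schwarz for the trace inner product gives

$$\operatorname{tr}(X^{-1})=\big\langle M^{-1/2},X^{-1}M^{1/2}\big\rangle\le\Big(\operatorname{tr}(M^{-1})\sum_jx_j\|X^{-1}v_j\|^2\Big)^{1/2}\le Rh. \tag{6}$$

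Multiply the identity of Lemma 5 by $Y^{-1}$ and take traces:

$$\operatorname{tr}(Y^{-1})=\operatorname{tr}(X^{-1})+\sum_jc_j\,u_j^\top Y^{-1}u_j\le(R+12d)\,h .$$

Lemma 7, at an index attaining $h$, now gives $(k-d)h^2\le(R+12d)\,h\,(1+h)$. Hence

$$h\le\frac{R+12d}{k-R-13d}.$$

Substituting this into (6) and using $R^2=k\phi$ proves the theorem. ∎

**Proof [Lemma 7]** Let $W=Y+u_ju_j^\top$. By Sherman–Morrison, adding $u_j$ lowers the cost by

$$g=\operatorname{tr}(Y^{-1})-\operatorname{tr}(W^{-1})=\frac{\|Y^{-1}u_j\|^2}{1+u_j^\top Y^{-1}u_j}\ge0 .$$

Let $z$ be any of the $k+1$ vectors that make up $W$. By local optimality, deleting $z$ from $W$ raises the cost by at least $g$. Therefore

$$g\,(1-z^\top W^{-1}z)\le\|W^{-1}z\|^2 .$$

This follows from Sherman–Morrison if $z^\top W^{-1}z<1$, and it is trivial otherwise. Summing over the $k+1$ vectors and using $\sum_z zz^\top=W$ gives

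$$g\,(k+1-d)\le\operatorname{tr}(W^{-1})=\operatorname{tr}(Y^{-1})-g,$$

which is the lemma. ∎

**Proof [Theorem 2]** Set $\eta=\sqrt{d/k}$ and apply Theorem 6. In each case the denominator below is positive, which is the hypothesis $k>R+13d$.

In case (a), $R=\sqrt{kd}/\epsilon$ and $\eta\le\epsilon^2/\sqrt2$. For $\epsilon\le1/10$, the ratio is

$$\frac{1+12\epsilon\eta}{1-\eta/\epsilon-13\eta^2}\le\frac{1+0.1\epsilon}{1-0.8\epsilon}\le1+\epsilon .$$

In case (b), $R=\sqrt{kd}$ and $\eta\le\epsilon/16$. For $\epsilon\le1$, the ratio is

$$\frac{1+12\eta}{1-\eta-13\eta^2}\le\frac{1+3\epsilon/4}{1-\epsilon/8}\le1+\epsilon .$$

∎

### 3.3. Guessing the Optimum

As in Madan et al., the threshold depends on a value $\phi$ that must be guessed. Let $\alpha=\operatorname{tr}\big((\sum_jv_jv_j^\top)^{-1}\big)$. Every fractional solution has $x_j\le k$, and the uniform solution $x_j=k/n$ is feasible. So the fractional optimum $\phi_f$ lies in $[\alpha/k,\,n\alpha/k]$.

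Run Algorithm 3 with $\phi=(1+\epsilon)^i\alpha/k$ for $0\le i\le\lceil\log_{1+\epsilon}n\rceil$, and keep the best output. One of these guesses lies in $[\phi_f,(1+\epsilon)\phi_f]$. By Theorem 2, the resulting cost is at most $(1+\epsilon)^2\phi_f$.
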